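\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]

\newcommand{\fb}{\textnormal{fb}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cIc}{\mathcal{I}^{\mathrm c}}
\newcommand{\vect}[1]{\mathbf{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Achievability Proof for Discrete Memoryless MACs with Common Rate-Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Belhadj Amor's rate region is achievable over the two-user discrete memoryless multiple-access channel (MAC) with common rate-limited feedback. The proof covers the whole region, for finite alphabets and every feedback rate, with boundary points understood in the usual limiting sense.

The letters of our codewords are lookup tables, and the receiver samples its feedback sequences instead of quantizing its outputs. The error-free operation of the scheme is then exactly i.i.d.\ along each block. As a result, the error analysis needs only two elementary lemmas. It uses no conditional codebooks, no covering or Markov lemma, and no list that different terminals must agree on.
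\end{abstract}

\section{Introduction}
\label{sec:intro}
Since the work of Gaarder \& Wolf~\cite{GW} it has been known that feedback can enlarge the capacity region of a memoryless MAC. In the block-Markov scheme of Cover \& Leung~\cite{CL}, each transmitter learns the other's message from the feedback, and the two then jointly tell the receiver which entry of its list of candidates is correct. Carleial~\cite{Carleial} treated generalized feedback and added message parts that only the receiver decodes.

Larger regions result if the transmitters get more time to learn each other's messages, as shown by Bross \& Lapidoth~\cite{BL} and by Venkataramanan \& Pradhan~\cite{VP}. The latter allow one extra block, in which the transmitters send correlated sequences derived from the preceding block. Their analysis draws codewords conditionally on earlier sequences, carries joint typicality from block to block, and follows a graph of candidate message pairs that all terminals can compute from the perfect feedback.

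For rate-limited feedback, Shaviv \& Steinberg~\cite{SS} obtained a region by describing the channel outputs with a Heegard-Berger source code~\cite{HB}. Belhadj Amor~\cite{BA} joined this idea to the Venkataramanan-Pradhan scheme. To our knowledge, the outline in~\cite[Sec.~IV]{BA} is the only published argument for the resulting region. Completing it calls for the analysis of~\cite{VP} with a source code inside the feedback loop. The outline also has the transmitters find a position in the receiver's list, although they see only quantized outputs.

In this paper, we give a complete proof of~\cite[Theorem~1]{BA}. We keep the rate-splitting and the two-block delay of~\cite{BA,VP}, and make three changes.
\begin{itemize}
\item A codeword letter is a table that tells a transmitter what to do in two consecutive blocks. All codebooks are then drawn independently, and decoding across two blocks is ordinary decoding for a MAC with independent inputs.
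\item The feedback sequences are sampled exactly from their test channels. The error-free run of the scheme thus consists of independent copies of a single-letter chain, and there is no typicality to carry between blocks.
\item The transmitters send a hash of their message pair, so they need not know the receiver's list.
\end{itemize}

Each of these devices is known. The tables are Shannon strategies~\cite{Shannon}, which Kramer~\cite{Kramer} used, as code trees, for networks with feedback. Resolution by hashing goes back to the relay scheme of Cover \& El~Gamal~\cite{CEG}. Lemma~\ref{lem:dec} is threshold decoding for the MAC (see Han~\cite{Han}) with a hash added. Lemma~\ref{lem:samp} combines the sampler of Li \& El~Gamal~\cite{LEG}, which Li \& Anantharam~\cite{LA} applied to Wyner-Ziv coding, with the threshold-and-hash recovery of Braverman \& Rao~\cite{BR}. Our contribution is the reduction of the theorem to these two lemmas, both of which we prove. No other coding theorem is invoked; in particular, we do not use the general network theorems of~\cite{LC,LL}.

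\section{Channel Model}
\label{sec:channel}
A memoryless MAC $P_{Y|X_1X_2}$ with finite alphabets is used $N$ times. Transmitter~$i\in\{1,2\}$ holds a message $M_i$, uniform on a set $\mathcal M_i$, and the two messages are independent. At time $t$, the receiver computes a symbol $F_t\in\mathcal F_t$ from $Y_1,\dots,Y_t$, and both transmitters obtain it without error. The code designer chooses the alphabets $\mathcal F_t$ subject to
\begin{equation}\label{eq:budget}
|\mathcal F_1|\cdots|\mathcal F_N|\le 2^{NR_\fb},
\end{equation}
where $R_\fb\ge0$ is given. The input $X_{i,t}$ is a function of $(M_i,F_1,\dots,F_{t-1})$. The receiver estimates $(M_1,M_2)$ from $Y_1,\dots,Y_N$.

A pair $(R_1,R_2)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $N$, some code satisfying~\eqref{eq:budget} has $\log_2|\mathcal M_i|\ge N(R_i-\epsilon)$ for both $i$ and average error probability at most $\epsilon$.

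Throughout, $\cI$ ranges over the nonempty subsets of $\{1,2\}$, and $\cIc$ is its complement. We write $X_\cI=(X_i)_{i\in\cI}$ for random variables and $R_\cI=\sum_{i\in\cI}R_i$ for rates. For $x,y\ge0$, the notation $x\prec y$ means that $x<y$ or $x=0$.

\section{Achievable Region}
\label{sec:region}
Consider a tuple of finite-valued random variables
\[
\Xi=(W,V_1,V_2,U_1,U_2,X_1,X_2,Y,Y_{12},Y_1,Y_2),
\]
and put $Q=(W,V_1,V_2)$ and $S=(Q,Y_{12})$. Let $\tilde\Xi$ be a second such tuple, whose components carry tildes. We impose two conditions.
\begin{enumerate}
\item Both $\Xi$ and $\tilde\Xi$ have the law
\begin{align}
&P_WP_{V_1V_2}\prod_{i=1}^2\bigl(P_{U_i|WV_i}P_{X_i|WU_iV_i}\bigr)\nonumber\\
&\ \cdot P_{Y|X_1X_2}P_{Y_{12}|WY}P_{Y_1|WYY_{12}}P_{Y_2|WYY_{12}}.\label{eq:one}
\end{align}
\item Their joint law is
\begin{equation}\label{eq:two}
P_{\tilde\Xi}\,P_{V_1|\tilde S\tilde U_1}P_{V_2|\tilde S\tilde U_2}\,P_{\Xi|V_1V_2}.
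\end{equation}
\end{enumerate}
In particular,
\begin{equation}\label{eq:markov}
\tilde\Xi\text{ and }\Xi\text{ are independent given }(V_1,V_2).
\end{equation}
We abbreviate the side information of the receiver and of Transmitter~$i$ by
\begin{align*}
C_0&=(\tilde S,\tilde Y,\tilde Y_1,\tilde Y_2,W),\\
C_i&=(\tilde S,\tilde Y_i,\tilde U_i,\tilde X_i,W,V_i,U_i,X_i),
\end{align*}
and define, for $i\in\{1,2\}$,
\begin{align*}
a_\cI&=I(X_\cI;Y|QU_1U_2X_{\cIc}),\\
c_0&=I(W;Y|\tilde W\tilde Y),\\
c_\cI&=I(U_\cI;Y|QU_{\cIc})+I(V_\cI;Y|C_0\tilde U_{\cIc}V_{\cIc}),\\
d_i&=I(U_i;Y_{12}Y_{3-i}|C_{3-i}),\\
m_i&=\min\{d_i,\;c_0+c_i\},\\
m_{12}&=\min\{m_1+m_2,\;c_0+c_{12}\}.
\end{align*}
On $a$, $c$, and $m$, the subscripts $1,2,12$ stand for the three sets~$\cI$.

\begin{theorem}[Achievable Region, {\cite[Theorem~1]{BA}}]\label{thm}
Let $(\tilde\Xi,\Xi)$ satisfy Conditions 1) and 2), and let
\begin{equation}\label{eq:fb}
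R_\fb\ge\max_{i}I(Y_{12};Y|WX_i)+\sum_{i=1}^2I(Y_i;Y|WX_iY_{12}).
\end{equation}
Then a nonnegative pair $(R_1,R_2)$ is achievable whenever
\begin{equation}\label{eq:region}
R_\cI\le a_\cI+m_\cI\quad\text{for all }\cI.
\end{equation}
\end{theorem}

\begin{remark}
Constraint~\eqref{eq:fb} is (8a) of~\cite{BA}, and expanding $m_\cI$ in~\eqref{eq:region} gives (8b)--(8e). There, the terms $a_\cI$ are conditioned on a variable $S$, although only $\tilde S$ is defined. Our statement also covers the reading $S=(Q,Y_{12})$, because by~\eqref{eq:one}
\begin{align*}
I(X_\cI;Y|SU_1U_2X_{\cIc})&\le I(X_\cI;YY_{12}|QU_1U_2X_{\cIc})\\
&=a_\cI.
\end{align*}
\end{remark}

\begin{remark}\label{rem:closure}
The definition of achievability in~\cite{BA} asks for exactly $\lfloor2^{NR_i}\rfloor$ messages. In that sense, our proof achieves $(\lambda R_1,\lambda R_2)$ for every $\lambda\in(0,1)$. The boundary itself must be understood as a limit: the region includes the capacity of a binary symmetric channel without feedback, and at exactly that rate the error probability cannot tend to zero~\cite{PPV}.
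\end{remark}

\section{Coding Scheme and Proof of Theorem~\ref{thm}}
\label{sec:coding}

\subsection{Rate-Splitting}
Both triples $p=a$ and $p=m$ satisfy
\begin{equation}\label{eq:pent}
\max\{p_1,p_2\}\le p_{12}\le p_1+p_2.
\end{equation}
For $a$, this holds because $X_1$ and $X_2$ are independent given $(Q,U_1,U_2)$. For $m$, it suffices that $c_i\le c_{12}$. For $i=1$, say, we have $I(U_1;Y|QU_2)\le I(U_1U_2;Y|Q)$ and, by~\eqref{eq:markov},
\[
I(V_1;Y|C_0\tilde U_2V_2)\le I(V_1V_2\tilde U_2;Y|C_0)=I(V_1V_2;Y|C_0).
\]

Under~\eqref{eq:pent}, a nonnegative pair satisfies $R_\cI\le p_\cI$ for all $\cI$ if and only if it is dominated by a convex combination of the corners $(p_1,p_{12}-p_1)$ and $(p_{12}-p_2,p_2)$. These corners are linear in $p$. Hence a pair satisfying~\eqref{eq:region} is dominated by the sum of a point of the $m$-pentagon and a point of the $a$-pentagon.

Fix $\theta\in(0,1)$, scale these two points by $\theta$, and call the results $(R_1',R_2')$ and $(R_1'',R_2'')$. Then $R_i'+R_i''\ge\theta R_i$. Taking $R_0$ just below $c_0$, or $R_0=0$ if $c_0=0$, we obtain
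\begin{equation}\label{eq:rates}
R_0\prec c_0,\quad R_i'\prec d_i,\quad R_\cI'\prec R_0+c_\cI,\quad R_\cI''\prec a_\cI.
\end{equation}

\subsection{Tables as Code Letters}
For $i\in\{1,2\}$, let $\mu_i,\nu_i,G_i$ be random tables whose entries are all independent, with
\begin{align*}
\mu_i(w,v)&\sim P_{U_i|WV_i}(\cdot|w,v),\\
\nu_i(s,u)&\sim P_{V_i|\tilde S\tilde U_i}(\cdot|s,u),\\
G_i(w,u,v)&\sim P_{X_i|WU_iV_i}(\cdot|w,u,v).
\end{align*}
(Conditional laws given null events are fixed arbitrarily.) Put $A_i=(\mu_i,\nu_i)$. Both $A_i$ and $G_i$ take finitely many values.

A \emph{round} receives a pair $(V_1,V_2)$ and draws fresh, independent $W,A_1,A_2,G_1,G_2$. It sets
\begin{equation}\label{eq:round}
U_i=\mu_i(W,V_i),\qquad X_i=G_i(W,U_i,V_i),
\end{equation}
and draws $Y,Y_{12},Y_1,Y_2$ from the last four factors of~\eqref{eq:one}. It then hands the pair $\bigl(\nu_1(S,U_1),\nu_2(S,U_2)\bigr)$ to the next round.

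Each table is read once and is independent of all that precedes this reading. Hence, if the first pair has law $P_{V_1V_2}$, then one round produces the law~\eqref{eq:one} and two rounds produce~\eqref{eq:two}. By Condition~1), the pair handed on again has law $P_{V_1V_2}$, so the sequence of rounds is stationary. From now on, $\tilde\Xi$ and $\Xi$ are two consecutive rounds, and $\tilde A_i$ belongs to the earlier one.

Observe that $(\tilde A_i,\tilde Q)$ determines $\tilde U_i$, that $(\tilde A_i,\tilde S)$ determines $V_i$, and that $(G_i,Q,U_i)$ determines $X_i$. These facts and the independence of the two users' tables give
\begin{align}
&I(G_\cI;QU_1U_2Y|G_{\cIc})\nonumber\\
&\quad\ge I(G_\cI;Y|QU_1U_2X_{\cIc})\ge a_\cI,\label{eq:infa}\\[1mm]
&I(\tilde A_\cI;C_0Y|\tilde A_{\cIc})\ge I(\tilde A_\cI;C_0\tilde U_{\cIc}V_{\cIc}Y)\nonumber\\
&\quad\ge I(\tilde A_\cI;\tilde Y|\tilde Q\tilde U_{\cIc})+I(\tilde A_\cI;Y|C_0\tilde U_{\cIc}V_{\cIc})\nonumber\\
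&\quad\ge I(\tilde U_\cI;\tilde Y|\tilde Q\tilde U_{\cIc})+I(V_\cI;Y|C_0\tilde U_{\cIc}V_{\cIc})=c_\cI,\label{eq:infc}\\[1mm]
&I(\tilde A_1;C_2Y_{12}Y_2)\nonumber\\
&\quad\ge I(\tilde A_1;\tilde Y_{12}\tilde Y_2|\tilde Q\tilde U_2\tilde X_2)+I(\tilde A_1;Y_{12}Y_2|C_2)\nonumber\\
&\quad\ge I(U_1;Y_{12}Y_2|QU_2X_2)+I(V_1;Y_{12}Y_2|C_2)\nonumber\\
&\quad=I(U_1V_1;Y_{12}Y_2|C_2)\ge d_1.\label{eq:infd}
\end{align}
In~\eqref{eq:infc} and~\eqref{eq:infd} we kept two terms of a chain-rule expansion, and removed the tildes from the first term by Condition~1). The equality in~\eqref{eq:infd} holds because, by~\eqref{eq:markov}, the conditioning on $(Q,U_2,X_2)$ may be replaced by $(C_2,V_1)$. The same bound holds with the users exchanged.

\subsection{Two Lemmas}
Boldface letters denote sequences of length $n$, and $P^n$ denotes a product law. An index of \emph{rate} $r$ ranges over $\{1,\dots,\lfloor2^{nr}\rfloor\}$. A \emph{hash} of rate $\rho$ is a uniformly random function whose values are indices of rate $\rho$. Two distinct arguments collide under it with probability at most $2^{1-n\rho}$. ``Reliably'' means with error probability tending to zero as $n\to\infty$.

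\begin{lemma}[Decoding]\label{lem:dec}
Let $(A_1,A_2,D)$ be any finite-valued triple with $A_1$ and $A_2$ independent, and let $r_1,r_2,\rho\ge0$ satisfy
\[
r_\cI\prec\rho+I(A_\cI;D|A_{\cIc})\quad\text{for all }\cI.
\]
Consider codebooks $\vect A_i(\cdot)$ of rates $r_i$, an index pair $(j_1,j_2)$, and a hash $h$ of rate $\rho$ on index pairs. Suppose that $(\vect A_1(j_1),\vect A_2(j_2),\vect D)$ is i.i.d.\ $P_{A_1A_2D}$, that every other codeword of $\vect A_i(\cdot)$ is i.i.d.\ $P_{A_i}$, and that this triple, the other codewords, and $h$ are mutually independent. Then a decoder that knows the codebooks and $h$ can recover $(j_1,j_2)$ from $\vect D$ and $h(j_1,j_2)$ reliably, uniformly in $(j_1,j_2)$.
\end{lemma}

\begin{proof}
Put $\gamma_\cI=I(A_\cI;D|A_{\cIc})-\eta$, where $\eta>0$. Say that an index pair with codewords $(\vect a_1,\vect a_2)$ \emph{passes} if
\[
P^n(\vect D|\vect a_1,\vect a_2)\ge2^{n\gamma_\cI}P^n(\vect D|\vect a_{\cIc})\quad\text{for all }\cI.
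\]
The decoder looks for a unique passing pair with the given hash value. By the law of large numbers, the true pair passes with probability tending to one.

Consider a pair that is wrong exactly in the positions $\cI$. Given the true triple, its left-hand side has mean $P^n(\vect D|\vect a_{\cIc})>0$, because $A_1$ and $A_2$ are independent. By Markov's inequality, it passes with probability at most $2^{-n\gamma_\cI}$. If $r_\cI=0$, there is no such pair. Otherwise, the probability that some such pair passes and has the given hash value is at most $2^{1+n(r_\cI-\gamma_\cI-\rho)}$. This tends to zero if $\eta$ is small.
\end{proof}

The lemma includes decoding without a hash ($\rho=0$) and decoding of a single codebook ($A_2$ constant and $r_2=0$).

\begin{lemma}[Sampling]\label{lem:samp}
Let $D-T-Z$ be a finite-valued Markov chain, and let $\rho>I(Z;T|D)$. Let $(\vect T,\vect D)$ be i.i.d.\ $P_{TD}$, let $E(\vect z)$, $\vect z\in\mathcal Z^n$, be unit-mean exponential variables, and let $g$ be a hash of rate $\rho$ on $\mathcal Z^n$, all mutually independent. Define
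\begin{equation}\label{eq:sample}
\vect Z=\argmin_{\vect z}\;E(\vect z)/P^n(\vect z|\vect T),
\end{equation}
where division by zero gives $\infty$. Then $\vect Z$ has law $P^n(\cdot|\vect t)$ for each fixed value $\vect t$ of $\vect T$. A decoder that knows $E$ and $g$ can reliably recover $\vect Z$ from $\vect D$ and $g(\vect Z)$.
\end{lemma}

\begin{proof}
For fixed $\vect t$, the ratios in~\eqref{eq:sample} are independent exponentials whose parameters $P^n(\vect z|\vect t)$ sum to one. So the minimizer has law $P^n(\cdot|\vect t)$, and the minimum is a unit-mean exponential. Choose $\gamma$ strictly between $I(Z;T|D)=H(Z|D)-H(Z|T)$ and $\rho$. With probability tending to one,
\[
E(\vect Z)\le nP^n(\vect Z|\vect T)\le2^{n\gamma}P^n(\vect Z|\vect D),
\]
where the second step is the law of large numbers.

The decoder looks for a unique $\vect z$ with the given hash value among those with $E(\vect z)\le2^{n\gamma}P^n(\vect z|\vect D)$. Since $E$ is independent of $\vect D$ and $\Pr[E(\vect z)\le x]\le x$, the expected number of these candidates is at most $2^{n\gamma}$. A wrong candidate therefore collides with $\vect Z$ with probability at most $2^{1+n(\gamma-\rho)}$, which tends to zero.
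\end{proof}

\subsection{Code Construction}
Assume for now that $R_\fb>0$. Fix $B\ge1$. We use $B+2$ blocks of length $n$. Put $\delta=R_\fb/(3B+3)$ and
\begin{align*}
\rho_{12}&=\max_i I(Y_{12};Y|WX_i)+\delta,\\
\rho_i&=I(Y_i;Y|WX_iY_{12})+\delta.
\end{align*}
The following objects are drawn independently and revealed to all terminals: an i.i.d.\ $P_{V_1V_2}$ pair $(\vect V_1^{(1)},\vect V_2^{(1)})$ and, for each block $b$,
\begin{itemize}
\item codebooks with i.i.d.\ letters distributed as $W$, $A_i$, and $G_i$, of rates $R_0$, $R_i'$, and $R_i''$, respectively, for $i\in\{1,2\}$;
\item a hash $h^{(b)}$ of rate $R_0$ on pairs of indices of rates $R_1',R_2'$;
\item three pairs $(E,g)$ as in Lemma~\ref{lem:samp}, for $Z=Y_{12},Y_1,Y_2$, with hash rates $\rho_{12},\rho_1,\rho_2$.
\end{itemize}
Message $M_i$ consists of indices $j_i^{(b)}$ and $k_i^{(b)}$ of rates $R_i'$ and $R_i''$, for $1\le b\le B$. In the last two blocks these indices equal~$1$. Set $\ell^{(1)}=\ell^{(2)}=1$ and
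\[
\ell^{(b+2)}=h^{(b)}\bigl(j_1^{(b)},j_2^{(b)}\bigr),\qquad 1\le b\le B.
\]

We first define the \emph{ideal run}, without asking which terminal knows what. In block $b$, the indices $\ell^{(b)},j_i^{(b)},k_i^{(b)}$ select codewords $\vect W^{(b)},\vect A_i^{(b)},\vect G_i^{(b)}$. Applying~\eqref{eq:round} letter by letter gives $\vect U_i^{(b)}$ and $\vect X_i^{(b)}$, and the channel gives $\vect Y^{(b)}$. Rule~\eqref{eq:sample} produces $\vect Y_{12}^{(b)}$ with $T=(W,Y)$, and then each $\vect Y_i^{(b)}$ with $T=(W,Y,Y_{12})$. Finally, the tables $\nu_i$ in $\vect A_i^{(b)}$ turn $(\vect S^{(b)},\vect U_i^{(b)})$ into $\vect V_i^{(b+1)}$.

Fix the messages and all hashes. All indices are then constants, so the selected codewords are independent and have i.i.d.\ letters. Each family $E$ is used once and is independent of all that precedes its use, so~\eqref{eq:sample} acts as a memoryless channel. This proves the property on which the analysis rests:
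\begin{quote}
$(\ast)$ \emph{For all values of the messages and hashes, the ideal run consists of $n$ independent copies of $B+2$ consecutive rounds, and it is independent of the unselected codewords.}
\end{quote}

\subsection{Encoding and Decoding}
We now show that the terminals can reproduce the ideal run. Each step below is analyzed with its inputs taken from the ideal run, for fixed messages. Property $(\ast)$ then supplies the distributional hypotheses of Lemma~\ref{lem:dec}. (In Step~1 we condition on the hashes. In Step~4 the hash is independent of the triple and the other codewords, since their law in $(\ast)$ does not depend on it.) The hypotheses of Lemma~\ref{lem:samp} follow from~\eqref{eq:one} and $(\ast)$, because $(\vect T,\vect D)$ is formed before $E$ is used and $g$ does not enter the ideal run.

Before block $b$, Transmitter~$i$ knows $\vect W^{(b)}$, $\vect V_i^{(b)}$, and, if $b\ge2$, $\vect S^{(b-1)}$. This is true for $b=1$, and Steps~2 and~3 maintain it. The transmitter can thus compute $\vect U_i^{(b)}$ and send $\vect X_i^{(b)}$. Block $b$ is followed by three steps.

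\emph{Step 1 (for $b\ge3$).} The receiver decodes $\ell^{(b)}$, and so learns $\vect W^{(b)}$. It applies Lemma~\ref{lem:dec} to the $W$-codebook, without a hash, with $D=(\tilde W,\tilde Y,Y)$ read from blocks $b-1$ and $b$. This is reliable because $R_0\prec c_0\le I(W;D)$.

\emph{Step 2 (for $b\le B+1$).} The receiver computes $\vect Y_{12}^{(b)}$, $\vect Y_1^{(b)}$, and $\vect Y_2^{(b)}$. It feeds back their three hash values as the last feedback symbol of the block; all other feedback symbols are constant. By Lemma~\ref{lem:samp}, Transmitter~$i$ reliably recovers $\vect Y_{12}^{(b)}$ with $D=(W,X_i)$, and then $\vect Y_i^{(b)}$ with $D=(W,X_i,Y_{12})$.

\emph{Step 3 (for $2\le b\le B+1$).} Transmitter~2 decodes $j_1^{(b-1)}$. It applies Lemma~\ref{lem:dec} to the $A_1$-codebook of block $b-1$, without a hash, with $D=(C_2,Y_{12},Y_2)$ read from blocks $b-1$ and $b$. This is reliable by~\eqref{eq:rates} and~\eqref{eq:infd}. It then computes $\ell^{(b+1)}$, and obtains $\vect V_1^{(b)}$ from $\vect A_1^{(b-1)}$ and $\vect S^{(b-1)}$. (For $b=1$, both are known in advance.) It now knows $\vect W^{(b+1)}$ and $\vect S^{(b)}$, and hence $\vect V_2^{(b+1)}$. Transmitter~1 acts symmetrically.

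After the last block, the receiver performs two more steps for $b=1,\dots,B$ in turn. On reaching $b$ it knows $\vect S^{(b)}$. This is true for $b=1$, and Step~4 maintains it.

\emph{Step 4.} The receiver decodes $(j_1^{(b)},j_2^{(b)})$. It applies Lemma~\ref{lem:dec} to the two $A$-codebooks of block $b$, with hash value $\ell^{(b+2)}$ and with $D=(C_0,Y)$ read from blocks $b$ and $b+1$. This is reliable by~\eqref{eq:rates} and~\eqref{eq:infc}. The decoded tables and $\vect S^{(b)}$ yield $\vect U_i^{(b)}$ and $\vect V_i^{(b+1)}$ for both $i$, which completes $\vect S^{(b+1)}$.

\emph{Step 5.} The receiver decodes $(k_1^{(b)},k_2^{(b)})$. It applies Lemma~\ref{lem:dec} to the two $G$-codebooks, without a hash, with $D=(Q,U_1,U_2,Y)$ read from block $b$. This is reliable by~\eqref{eq:rates} and~\eqref{eq:infa}.

\subsection{Error Probability and Rates}
In the actual scheme, each terminal uses its own estimates, with a default value whenever a search fails. Drive the actual and the ideal run by the same code and the same channel noise. They coincide until the first wrong estimate, and that estimate is also wrong in the ideal run. The error probability is therefore at most the sum of the $O(B)$ error probabilities above. It tends to zero as $n\to\infty$, uniformly in the messages. Some realization of the codebooks, hashes, exponentials, and initial pair then gives a deterministic code with vanishing average error probability.

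By~\eqref{eq:fb}, the number of feedback bits is at most
\[
(B+1)n(R_\fb+3\delta)=(B+2)nR_\fb.
\]
Given $N$, take $n=\lfloor N/(B+2)\rfloor$ and ignore the remaining channel uses. Then~\eqref{eq:budget} holds, and the rate of User~$i$ tends to
\[
\frac{B}{B+2}(R_i'+R_i'')\ge\frac{B}{B+2}\,\theta R_i.
\]
Taking $B$ large and $\theta$ close to $1$ proves the theorem for $R_\fb>0$. Since the error bound is uniform, surplus messages can be discarded before the code is fixed, which gives the message sizes in Remark~\ref{rem:closure}.

Finally, let $R_\fb=0$. Then~\eqref{eq:fb} gives $I(Y_{12}Y_2;Y|WX_2)=0$. The pair $(Y_{12},Y_2)$ is independent of $(C_2,U_1)$ given $(W,Y)$, so
\[
d_1\le H(Y_{12}Y_2|WX_2)-H(Y_{12}Y_2|WX_2Y)=0.
\]
Likewise $d_2=0$. Thus $R_i'=0$ and $R_i''\ge\theta R_i$. Use a single block, draw $(\vect Q,\vect U_1,\vect U_2)$ i.i.d.\ as part of the code, form the inputs from the $G$-codebooks by~\eqref{eq:round}, and decode by Step~5. This needs no feedback, and the proof is complete.\hfill$\square$

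\end{document}
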